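\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\title{\bfseries A Short Consistency Proof for Frequency Domain Resampling
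of Gridded Spatial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral averages of gridded spatial data have variances that involve
fourth-order cumulants. The hybrid frequency domain bootstrap of Bera,
Nordman and Bandyopadhyay recovers this part of the variance by subsampling.
We give a short, self-contained proof of their consistency theorem under the
same assumptions. The proof rests on the fact that clipping a list of numbers
cannot increase its sample variance. This fact gives one lemma that handles
both subsampling estimators, with no need for subsampling distributions,
uniform integrability, subsequence arguments or bias estimates. The variances
that the lemma requires come from a single periodogram covariance formula,
which we derive from Parseval's identity. The variance estimators are shown to
converge in mean, and the proof allows any non-random centering of the
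spectral average.
\end{abstract}

\noindent\textbf{Keywords:} Hybrid Bootstrap, Periodogram, Random Field,
Spectral Mean, Subsampling.

\section{Introduction}
\label{sec:intro}

Many summaries of spatial dependence, such as covariances and spectral
distribution functions, are estimated by weighted averages of the periodogram.
A bootstrap that draws periodogram ordinates independently, as in
\citet{ng2021}, omits the contribution of fourth-order cumulants to the
variance of these averages. To restore it, \citet{bera2025} introduced the
spatial \textit{Hybrid Frequency Domain Bootstrap} (HFDB), which rescales the
bootstrap using the difference of two subsampling variance estimators. Their
main result (Theorem~4.1, built on Theorem~3.1) is that HFDB is consistent
under fourth moment conditions and asymptotic independence of distant data
blocks.

The difficulty is that the subsampling estimators have degree four in the
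data, so their own variances may be infinite. For the first estimator,
\citet{bera2025} show that the subsampling distribution function is
consistent, pass to truncated moments along subsequences, bound the tails by a
contradiction argument, and then recenter. This route needs both the bias and
the variance of a spectral average, for which periodogram expansions are
quoted. The second estimator has a separate lemma with a three-term
decomposition, part of whose proof is referred to a thesis of Yu.

We replace both arguments by one. Each estimator is built from sample
variances $S^2$ of block statistics. Clipping the statistics at $\pm K$ gives
a smaller sample variance, whose limit is easy to find because everything is
bounded. In the other direction, $\E S^2$ is at most the variance of a single
block statistic. The two bounds meet as $K\to\infty$, which forces $S^2$ to
converge in mean (Lemma~\ref{lem:clip}). Only variances are then left to
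compute, and one covariance formula supplies them all (Lemma~\ref{lem:cov}).
Avoiding the bias is useful in itself, since in two dimensions it can be as
large as the standard deviation (Remark~\ref{rem:center}).

The method and our tools both have earlier roots. For time series, periodogram
resampling was studied by \citet{franke1992} and \citet{dahlhaus1996}. The
hybrid correction is due to \citet{meyer2020}, and \citet{yu2023} justified it
by subsampling without mixing conditions. On subsampling variances in general,
see \citet{carlstein1986} and, closest to Lemma~\ref{lem:clip},
\citet{tewes2019}, who deduce their consistency from that of the subsampling
distribution together with uniform integrability. Our treatment of bounded
averages through pairs of blocks is the standard one
(cf.~\citealp{hoeffding1952,politis1994}) and is also used by
\citet{bera2025}. Obtaining convergence in mean from a one-sided bound and
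matching expectations is the device of \citet{scheffe1947}.
Lemma~\ref{lem:cov} is a form of the classical periodogram covariance formula
(cf.~\citealp{brillinger2001}), and its proof uses the familiar fact that
Fourier vectors nearly diagonalize a Toeplitz matrix
(cf.~\citealp{grenander1958}). The use of Berry--Esseen bounds for the
bootstrap goes back to \citet{singh1981}.

Section~\ref{sec:means} sets the notation. Sections~\ref{sec:sub}
and~\ref{sec:hfdb} state the theorems on subsampling and on HFDB, and
Section~\ref{sec:end} has closing comments. The Appendix contains the complete
proofs.

\section{Spectral Mean Statistics}
\label{sec:means}

\subsection{Spatial process and spectral mean parameters}

A real-valued stationary field $\{Z(\bs):\bs\in\mathbb{Z}^2\}$ is observed on
$\D_n\equiv\{1,\ldots,n_1\}\times\{1,\ldots,n_2\}$. Here $n\equiv n_1n_2$, and
$n\to\infty$ means that $n_1,n_2\to\infty$. Write
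$\gamma(\bh)\equiv\Cov(Z(\bzero),Z(\bh))$ and
$c(\bh_1,\bh_2,\bh_3)\equiv\cum(Z(\bzero),Z(\bh_1),Z(\bh_2),Z(\bh_3))$. With
$\iota\equiv\sqrt{-1}$, the spectral densities of orders two and four are
\begin{align*}
f(\bomega)&\equiv(2\pi)^{-2}\sum_{\bh}\gamma(\bh)e^{-\iota\bh^\top\bomega},\\
f_4(\bomega_1,\bomega_2,\bomega_3)&\equiv(2\pi)^{-6}\sum_{\bh_1,\bh_2,\bh_3}
c(\bh_1,\bh_2,\bh_3)
e^{-\iota(\bh_1^\top\bomega_1+\bh_2^\top\bomega_2+\bh_3^\top\bomega_3)}.
\end{align*}
(The factor $(2\pi)^{-6}$ is misprinted as $(2\pi)^{-3}$, its time series
value, in \citealp{bera2025}; the variance formulas there require
$(2\pi)^{-6}$.) The parameter of interest is the spectral mean
$M(\psi)\equiv\int_{\Pi^2}\psi(\bomega)f(\bomega)\,d\bomega$, where
$\Pi^2\equiv[-\pi,\pi]^2$ and $\psi$ is a real function of bounded variation.
We use only that $\psi$ is bounded and Riemann integrable. Outside $\Pi^2$, it
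may be extended in any bounded way.

\subsection{Statistics and sampling distributions}

Let $\bomega_{\bj,n}\equiv(2\pi j_1/n_1,2\pi j_2/n_2)$, and let $\J_n$ consist
of the nonzero $\bj\in\mathbb{Z}^2$ with
$-\lfloor n_i/2\rfloor\le j_i\le\lceil n_i/2\rceil$, $i=1,2$. Write
$\bj\simeq\bk$ when the two frequencies agree modulo $2\pi$ in each
coordinate. For $n_1,n_2\ge2$, no index in $\J_n$ is equivalent to $\bzero$,
and each class occurs at most four times. Apart from $O(n_1+n_2)=o(n)$
boundary indices, $\bj$ and $-\bj$ both lie in $\J_n$ and are the only members
of their classes there. The proofs are unchanged if the repeated boundary row
and column are deleted from $\J_n$.

The periodogram and the spectral mean statistic are
\[
\I_n(\bomega)\equiv\frac{1}{(2\pi)^2n}
\Big|\sum_{\bs\in\D_n}Z(\bs)e^{-\iota\bs^\top\bomega}\Big|^2,\qquad
\widehat M_n(\psi)\equiv\frac{(2\pi)^2}{n}\sum_{\bj\in\J_n}
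\psi(\bomega_{\bj,n})\I_n(\bomega_{\bj,n}).
\]
Resampling aims to reproduce the limit
\begin{equation}
\label{eq:clt}
H_n(\psi)\equiv n^{1/2}\{\widehat M_n(\psi)-M(\psi)\}\toD
\mathcal{N}(0,\sigma^2),\qquad\sigma^2\equiv\sigma_1^2+\sigma_2^2,
\end{equation}
where, with $\Psi(\bomega)\equiv\psi(\bomega)\{\psi(\bomega)+\psi(-\bomega)\}$,
\begin{align*}
\sigma_1^2&\equiv(2\pi)^2\int_{\Pi^2}\Psi(\bomega)f^2(\bomega)\,d\bomega,\\
\sigma_2^2&\equiv(2\pi)^2\int_{\Pi^2}\int_{\Pi^2}\psi(\bomega_1)\psi(\bomega_2)
f_4(\bomega_1,\bomega_2,-\bomega_2)\,d\bomega_1\,d\bomega_2 .
\end{align*}

\section{Spatial Subsampling}
\label{sec:sub}

\subsection{Variance estimators}

Let $\B_1,\ldots,\B_L$ be the integer translates of
$\D_b\equiv\{1,\ldots,b_1\}\times\{1,\ldots,b_2\}$ contained in $\D_n$, and
put $b\equiv b_1b_2$. Let $\I^{(\ell)}(\bomega)$ and $H^{(\ell)}$ be the
versions of $\I_n(\bomega)$ and $H_n(\psi)$ computed on $\B_\ell$, with
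$b_1,b_2$ in place of $n_1,n_2$. Denote the sample variance of numbers
$x_1,\ldots,x_L$ by
\begin{equation}
\label{eq:S}
S^2(x_\ell)\equiv\min_{a\in\mathbb{R}}\frac1L\sum_{\ell=1}^L(x_\ell-a)^2
=\frac{1}{2L^2}\sum_{\ell,m=1}^L(x_\ell-x_m)^2 .
\end{equation}
In this notation, the estimators of \citet{bera2025} are
\[
\widehat\sigma_n^2\equiv S^2(H^{(\ell)}),\qquad
\widehat\sigma_{1,n}^2\equiv\frac{(2\pi)^4}{b}\sum_{\bj\in\J_b}
\Psi(\bomega_{\bj,b})\,S^2\big(\I^{(\ell)}(\bomega_{\bj,b})\big),\qquad
\widehat\sigma_{2,n}^2\equiv\widehat\sigma_n^2-\widehat\sigma_{1,n}^2 .
\]
The unknown $M(\psi)$ cancels from $\widehat\sigma_n^2$.

\subsection{Consistency of the estimators}

Call two sequences of translates $\mathbf{u}_n+\D_n$ and $\mathbf{v}_n+\D_n$
\textit{distant} if $\max_{i=1,2}|u_{n,i}-v_{n,i}|/n_i\to\infty$. The four
assumptions below are those of \citet{bera2025}. As in that paper, they
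concern rectangles with growing sides, and so apply to $\D_b$ as well as to
$\D_n$.

\begin{assumption}
\label{a1}
The joint moments of $Z(\cdot)$ up to order four are finite and shift
invariant, with $\sum_{\bh}(1+\|\bh\|)|\gamma(\bh)|<\infty$ and
$\sum_{\bh_1,\bh_2,\bh_3}|c(\bh_1,\bh_2,\bh_3)|<\infty$.
\end{assumption}

\begin{assumption}
\label{a2}
Every $\psi$ of bounded variation satisfies (\ref{eq:clt}).
\end{assumption}

\begin{assumption}
\label{a3}
The versions of $H_n(\psi)$ on any two distant sequences of translates
converge jointly in distribution to two independent $\mathcal{N}(0,\sigma^2)$
variables.
\end{assumption}

\begin{assumption}
\label{a4}
Let $\bj_n\in\J_n$ and $\bomega_{\bj_n,n}\to\bomega=(\omega_1,\omega_2)$, with
$0<|\omega_i|<\pi$ for $i=1,2$. Then the versions of $\I_n(\bomega_{\bj_n,n})$
on any two distant sequences of translates converge jointly in distribution to
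$f(\bomega)(U_1,U_2)$, where $U_1,U_2$ are independent standard exponentials.
\end{assumption}

The first result is Theorem~3.1 of \citet{bera2025}, with convergence in
probability strengthened to convergence in mean.

\begin{thm}
\label{thm:sub}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $b_i\to\infty$ and
$b_i/n_i\to0$ for $i=1,2$. Then, as $n\to\infty$,
\[
\E|\widehat\sigma_{1,n}^2-\sigma_1^2|\to0,\qquad
\E|\widehat\sigma_{2,n}^2-\sigma_2^2|\to0,\qquad
\E|\widehat\sigma_n^2-\sigma^2|\to0 .
\]
\end{thm}

\section{The Hybrid Frequency Domain Bootstrap (HFDB)}
\label{sec:hfdb}

Let $\widehat f_n$ be a spectral density estimator with
\begin{equation}
\label{eq:fhat}
\max_{\bj\in\J_n}|\widehat f_n(\bomega_{\bj,n})-f(\bomega_{\bj,n})|\toP0 .
\end{equation}
For each pair $\{\bj,-\bj\}$, draw one standard exponential
$U_{\bj}^*=U_{-\bj}^*$, independently of the other pairs and of the data.
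Write $P_*$ and $\Var_*$ for probability and variance given the data. The
uncorrected bootstrap statistic is
\[
Q_n^*\equiv\sum_{\bj\in\J_n}w_{\bj}(U_{\bj}^*-1),\qquad
w_{\bj}\equiv(2\pi)^2n^{-1/2}\psi(\bomega_{\bj,n})\widehat f_n(\bomega_{\bj,n}),
\]
and the HFDB statistic is
\[
H_n^*\equiv\tau_n\,Q_n^*/s_n,\qquad\text{where}\quad
s_n^2\equiv\Var_*(Q_n^*),\quad\tau_n^2\equiv s_n^2+\widehat\sigma_{2,n}^2 .
\]
This definition makes sense on the event $A_n\equiv\{s_n^2>0,\ \tau_n^2>0\}$,
and we put $H_n^*\equiv0$ elsewhere. We take $\sigma_1^2$ and $\sigma^2$ to be
positive. This convention is tacit in \citet{bera2025}, whose proof divides by
both $\sigma_1$ and $\sigma$. We can now state their main result.

\begin{thm}
\label{thm:hfdb}
Under the conditions of Theorem~\ref{thm:sub} and (\ref{eq:fhat}), the
following hold as $n\to\infty$.

\smallskip
\noindent(a) $\tau_n^2\toP\sigma^2$. Moreover, $\Var_*(H_n^*)=\tau_n^2$ on
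$A_n$, and $P(A_n)\to1$.

\smallskip
\noindent(b) $\displaystyle\sup_{x\in\mathbb{R}}
\big|P_*(H_n^*\le x)-P(H_n(\psi)\le x)\big|\toP0$.
\end{thm}

Positivity is not used for Theorem~\ref{thm:sub} or for the limit of
$\tau_n^2$.

\begin{remark}
\label{rem:center}
The proofs never use the value of $M(\psi)$. Both theorems therefore remain
true if, in the assumptions and conclusions alike, $H_n(\psi)$ is centered at
$\E\widehat M_n(\psi)$, or at any other non-random number depending on the
side lengths.

This freedom matters because of the edge effect \citep{guyon1982}. The proof
in \citet{bera2025} uses $\E\I_n(\bomega)=f(\bomega)+O(n^{-1})$, which does
not follow from Assumption~\ref{a1} in the plane. For example, let
$Z(\bs)=\varepsilon(\bs)+\varepsilon(\bs+(1,0))$ with i.i.d.\ standard normal
$\varepsilon(\cdot)$. Then
$\E\I_n(\bomega)=f(\bomega)-2(2\pi)^{-2}n_1^{-1}\cos\omega_1$. For
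$\psi(\bomega)=(1+\cos\omega_1)(1+\cos\omega_2)$ and $n_1=n_2$, this gives
$\E H_n(\psi)\to-1$. Centering at $M(\psi)$ in
Assumptions~\ref{a2}--\ref{a3} is thus a real restriction on the field, and
the argument given here does not depend on it.
\end{remark}

\section{Concluding Remarks}
\label{sec:end}

Consistency of HFDB reduces to a property of sample variances and one
covariance calculation. The proof also uses less than is assumed. It needs
only $\sum_{\bh}|\gamma(\bh)|<\infty$ in place of the weighted sum, and
$b_i/n_i\to0$ in only one direction. Assumption~\ref{a2} enters only in the
last step, and only for the given $\psi$. Lemma~\ref{lem:clip} makes no
reference to periodograms, so it applies equally to subsampling variances of
other block statistics.

\section*{Appendix}

We state two lemmas, deduce the theorems, and then prove the lemmas. The block
sizes satisfy the conditions of Theorem~\ref{thm:sub} throughout. We
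abbreviate $\bomega_{\bj,b}$ to $\bomega_{\bj}$, and $\simeq$ refers to these
block frequencies. If random variables $X_1,\ldots,X_L$ share a mean and a
variance $v$, then taking $a$ to be that mean in (\ref{eq:S}) gives
\begin{equation}
\label{eq:ES}
\E S^2(X_\ell)\le v .
\end{equation}

\begin{lemma}
\label{lem:clip}
For each $n$, let $X_{n,1},\ldots,X_{n,L}$ share a mean and a variance $v_n$.
Let $X,X'$ be i.i.d.\ with finite variance $V$. Suppose that $v_n\to V$, and
that $(X_{n,\ell_n},X_{n,m_n})\toD(X,X')$ whenever the blocks $\B_{\ell_n}$
and $\B_{m_n}$ are distant. Then $\E|S^2(X_{n,\ell})-V|\to0$.
\end{lemma}

\begin{lemma}
\label{lem:cov}
Under Assumption~\ref{a1}, for $\bj,\bk\in\J_b$,
\[
\Cov\big(\I^{(\ell)}(\bomega_{\bj}),\I^{(\ell)}(\bomega_{\bk})\big)
=f^2(\bomega_{\bj})\big(\ind\{\bk\simeq\bj\}+\ind\{\bk\simeq-\bj\}\big)
+\frac{(2\pi)^2}{b}f_4(\bomega_{\bj},\bomega_{\bk},-\bomega_{\bk})+R_{\bj,\bk},
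\]
where $R_{\bj,\bk}$ does not depend on $\ell$ and
$\max_{\bj\in\J_b}\sum_{\bk\in\J_b}|R_{\bj,\bk}|\to0$.
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:sub}}

By Assumption~\ref{a1}, $f$ and $f_4$ are bounded and continuous, and the
means and variances of $H^{(\ell)}$ and $\I^{(\ell)}(\bomega_{\bj})$ do not
depend on $\ell$. Multiply the formula of Lemma~\ref{lem:cov} by
$(2\pi)^4b^{-1}\psi(\bomega_{\bj})\psi(\bomega_{\bk})$ and sum over
$\bj,\bk\in\J_b$. The $o(b)$ boundary indices contribute $o(1)$ to the
indicator terms, so
\[
\Var(H^{(\ell)})=\frac{(2\pi)^4}{b}\sum_{\bj}\Psi(\bomega_{\bj})f^2(\bomega_{\bj})
+\frac{(2\pi)^6}{b^2}\sum_{\bj,\bk}\psi(\bomega_{\bj})\psi(\bomega_{\bk})
f_4(\bomega_{\bj},\bomega_{\bk},-\bomega_{\bk})+o(1).
\]
The two Riemann sums tend to $\sigma_1^2$ and $\sigma_2^2$. By
Assumption~\ref{a3} and Lemma~\ref{lem:clip},
$\E|\widehat\sigma_n^2-\sigma^2|\to0$.

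Next let $\Delta_n:\mathbb{R}^2\to[0,\infty)$ equal
$\E|S^2(\I^{(\ell)}(\bomega_{\bj}))-f^2(\bomega_{\bj})|$ on the cell
$\bomega_{\bj}+[0,2\pi/b_1)\times[0,2\pi/b_2)$, $\bj\in\J_b$, and zero off
these cells. By (\ref{eq:ES}) and Lemma~\ref{lem:cov}, the $\Delta_n$ are
uniformly bounded. They vanish outside a fixed bounded set, and vanish
eventually at each point outside $\Pi^2$. Fix $\bomega$ with
$0<|\omega_i|<\pi$, $i=1,2$. For large $n$, it lies in the cell of some
$\bj=\bj_n\in\J_b$ with $\bj\not\simeq-\bj$, and $\bomega_{\bj}\to\bomega$.
Lemma~\ref{lem:cov} then gives
\[
\Var\big(\I^{(\ell)}(\bomega_{\bj})\big)\to f^2(\bomega)=\Var(f(\bomega)U_1),
\]
so $\Delta_n(\bomega)\to0$ by Assumption~\ref{a4} and Lemma~\ref{lem:clip}. By
dominated convergence,
\[
\E\Big|\widehat\sigma_{1,n}^2-\frac{(2\pi)^4}{b}\sum_{\bj}
\Psi(\bomega_{\bj})f^2(\bomega_{\bj})\Big|
\le(2\pi)^2\sup|\Psi|\int\Delta_n(\bomega)\,d\bomega\to0 .
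\]
Hence $\E|\widehat\sigma_{1,n}^2-\sigma_1^2|\to0$, and the claim for
$\widehat\sigma_{2,n}^2$ follows by subtraction. \qed

\subsubsection*{Proof of Theorem~\ref{thm:hfdb}}

With $w_{\bj}\equiv0$ for $\bj\notin\J_n$, we have
$s_n^2=\sum_{\bj}w_{\bj}(w_{\bj}+w_{-\bj})$. By (\ref{eq:fhat}), replacing
$\widehat f_n$ by the even function $f$ changes this sum by $o_P(1)$. Up to
boundary terms of total size $o(1)$, the result is a Riemann sum for
$\sigma_1^2$. So $s_n^2\toP\sigma_1^2$, and (a) follows from
Theorem~\ref{thm:sub}.

For (b), we use the Berry--Esseen inequality
\citep[Section~XVI.5]{feller1971}: for independent mean-zero $Y_i$ with
$s^2\equiv\sum\E Y_i^2>0$, the distribution function of $\sum Y_i/s$ is
uniformly within $6s^{-3}\sum\E|Y_i|^3$ of the standard normal distribution
function $\Phi$. Given the data, $Q_n^*$ is a sum of independent terms
$(w_{\bj}+w_{-\bj})(U_{\bj}^*-1)$, one for each pair. Hence on $A_n$, for an
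absolute constant $C$, the supremum in (b) is at most
\[
C\,\frac{\max_{\bj}|w_{\bj}|}{s_n}+\sup_x|\Phi(x/\tau_n)-\Phi(x/\sigma)|
+\sup_x|\Phi(x/\sigma)-P(H_n(\psi)\le x)| .
\]
The first term is $O_P(n^{-1/2})$ by (\ref{eq:fhat}), and the second is
$o_P(1)$ by (a). The third tends to zero by Assumption~\ref{a2}, because
$\Phi$ is continuous. \qed

\subsubsection*{Proof of Lemma~\ref{lem:clip}}

Call a pair $(\ell,m)$ \textit{far} if the shift from $\B_\ell$ to $\B_m$ has
first coordinate larger than $(n_1b_1)^{1/2}$ in absolute value. Since
$n_1/b_1\to\infty$, every sequence of far pairs is distant, and the proportion
of pairs that are not far is at most
$q_n\equiv\{2(n_1b_1)^{1/2}+1\}/(n_1-b_1+1)\to0$. So for bounded continuous
$g$ with $\E g(X)=0$,
\[
\E\Big\{\frac1L\sum_{\ell}g(X_{n,\ell})\Big\}^2
\le q_n\sup g^2+\max_{(\ell,m)\text{ far}}
\big|\E\,g(X_{n,\ell})g(X_{n,m})\big|\to0,
\]
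by the hypothesis applied to the maximizing pairs.

Fix $K>0$, let $T(x)\equiv\max\{-K,\min\{x,K\}\}$, and put
$V_K\equiv\Var\,T(X)$. Taking $g=T-\E T(X)$ and $g=T^2-\E T(X)^2$ shows that
$S_K^2\equiv S^2(T(X_{n,\ell}))$ tends to $V_K$ in probability. Being bounded,
it also converges in mean. Because $|T(x)-T(y)|\le|x-y|$, the last expression
in (\ref{eq:S}) gives $S_K^2\le S^2(X_{n,\ell})$. Together with
(\ref{eq:ES}), this yields
\[
\E|S^2(X_{n,\ell})-V|\le(v_n-\E S_K^2)+\E|S_K^2-V|\to(V-V_K)+|V_K-V| .
\]
Finally, $V_K\to V$ as $K\to\infty$ by dominated convergence. \qed

\subsubsection*{Proof of Lemma~\ref{lem:cov}}

By stationarity it suffices to consider $\B\equiv\D_b$. No $\bj\in\J_b$ is
equivalent to $\bzero$, so subtracting a constant from $Z$ leaves the
periodogram ordinates unchanged, and we may assume $\E Z(\bs)=0$. Let $p(\bh)$
be the proportion of $\bs\in\B$ with $\bs+\bh\notin\B$. Then $p(\bh)\le1$, and
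$p(\bh)\to0$ for each fixed $\bh$. Put
\[
d_{\bj}\equiv(2\pi)^{-1}b^{-1/2}\sum_{\bs\in\B}Z(\bs)e^{-\iota\bs^\top\bomega_{\bj}},
\qquad a_{\bj,\bk}\equiv\E\,d_{\bj}\overline{d_{\bk}} .
\]
The periodogram at $\bomega_{\bj}$ is $|d_{\bj}|^2$, and
$\overline{d_{\bj}}=d_{-\bj}$. By the definition of the fourth cumulant,
\begin{equation}
\label{eq:split}
\Cov(|d_{\bj}|^2,|d_{\bk}|^2)=|a_{\bj,\bk}|^2+|a_{-\bj,\bk}|^2
+\cum(\overline{d_{\bj}},d_{\bj},d_{\bk},\overline{d_{\bk}}).
\end{equation}

For the first two terms, expanding the product gives, for every
$\bj\in\mathbb{Z}^2$,
\[
a_{\bj,\bk}=\frac1b\sum_{\bs\in\B}\{f(\bomega_{\bj})-r_{\bj}(\bs)\}
e^{\iota\bs^\top(\bomega_{\bk}-\bomega_{\bj})},\qquad
r_{\bj}(\bs)\equiv(2\pi)^{-2}\sum_{\bh:\,\bs+\bh\notin\B}\gamma(\bh)
e^{-\iota\bh^\top\bomega_{\bj}} .
\]
The constant $f(\bomega_{\bj})$ contributes
$f(\bomega_{\bj})\ind\{\bk\simeq\bj\}$, and the rest is a discrete Fourier
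coefficient of $-r_{\bj}$. Each class occurs at most four times in $\J_b$, so
Parseval's identity gives
\[
\sum_{\bk\in\J_b}\big|a_{\bj,\bk}-f(\bomega_{\bj})\ind\{\bk\simeq\bj\}\big|^2
\le\frac4b\sum_{\bs\in\B}|r_{\bj}(\bs)|^2
\le4\Big(\sum_{\bh}|\gamma(\bh)|\Big)\sum_{\bh}|\gamma(\bh)|\,p(\bh)
\equiv\epsilon_n^2 ,
\]
and $\epsilon_n\to0$ by dominated convergence. Since
$\big||x|^2-|y|^2\big|\le|x-y|^2+2|y||x-y|$, it follows that
\[
\sum_{\bk\in\J_b}\big||a_{\bj,\bk}|^2-f^2(\bomega_{\bj})\ind\{\bk\simeq\bj\}\big|
\le\epsilon_n^2+8\epsilon_n\sup f\to0
\]
uniformly in $\bj$. We use this bound for both $\bj$ and $-\bj$, recalling
that $f$ is even.

By multilinearity, the last term of (\ref{eq:split}) equals
\[
\frac{1}{(2\pi)^4b^2}\sum_{\bs\in\B}\
\sum_{\substack{\bh_1,\bh_2,\bh_3:\\ \text{all }\bs+\bh_i\in\B}}
c(\bh_1,\bh_2,\bh_3)\,
e^{-\iota(\bh_1^\top\bomega_{\bj}+\bh_2^\top\bomega_{\bk}-\bh_3^\top\bomega_{\bk})} .
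\]
Without the restriction on the $\bh_i$, this is exactly
$(2\pi)^2b^{-1}f_4(\bomega_{\bj},\bomega_{\bk},-\bomega_{\bk})$. Dropping the
restriction changes it by at most
\[
\frac1b\sum_{\bh_1,\bh_2,\bh_3}|c(\bh_1,\bh_2,\bh_3)|
\{p(\bh_1)+p(\bh_2)+p(\bh_3)\}=o(1/b),
\]
again by dominated convergence. This bound is free of $\bj$ and $\bk$, so its
sum over the at most $4b$ values of $\bk$ tends to zero uniformly in $\bj$.
\qed

\begin{thebibliography}{99}

\bibitem[Bera et~al.(2025)]{bera2025}
Bera, S., D.~J. Nordman, and S.~Bandyopadhyay (2025). Frequency domain
resampling for gridded spatial data. arXiv:2504.19337. Accepted in
\textit{Statistica Sinica}, doi:10.5705/ss.202025.0204.

\bibitem[Brillinger(2001)]{brillinger2001}
Brillinger, D.~R. (2001). \textit{Time Series: Data Analysis and Theory}. SIAM.

\bibitem[Carlstein(1986)]{carlstein1986}
Carlstein, E. (1986). The use of subseries values for estimating the variance
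of a general statistic from a stationary sequence. \textit{Ann. Statist.} 14,
1171--1179.

\bibitem[Dahlhaus and Janas(1996)]{dahlhaus1996}
Dahlhaus, R. and D.~Janas (1996). A frequency domain bootstrap for ratio
statistics in time series analysis. \textit{Ann. Statist.} 24, 1934--1963.

\bibitem[Feller(1971)]{feller1971}
Feller, W. (1971). \textit{An Introduction to Probability Theory and Its
Applications}, Vol.~II (2nd ed.). Wiley.

\bibitem[Franke and H\"ardle(1992)]{franke1992}
Franke, J. and W.~H\"ardle (1992). On bootstrapping kernel spectral estimates.
\textit{Ann. Statist.} 20, 121--145.

\bibitem[Grenander and Szeg\H{o}(1958)]{grenander1958}
Grenander, U. and G.~Szeg\H{o} (1958). \textit{Toeplitz Forms and Their
Applications}. University of California Press.

\bibitem[Guyon(1982)]{guyon1982}
Guyon, X. (1982). Parameter estimation for a stationary process on a
$d$-dimensional lattice. \textit{Biometrika} 69, 95--105.

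\bibitem[Hoeffding(1952)]{hoeffding1952}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of
observations. \textit{Ann. Math. Statist.} 23, 169--192.

\bibitem[Meyer et~al.(2020)]{meyer2020}
Meyer, M., E.~Paparoditis, and J.-P. Kreiss (2020). Extending the validity of
frequency domain bootstrap methods to general stationary processes.
\textit{Ann. Statist.} 48, 2404--2427.

\bibitem[Ng et~al.(2021)]{ng2021}
Ng, W.~L., C.~Y. Yau, and X.~Chen (2021). Frequency domain bootstrap methods
for random fields. \textit{Electron. J. Statist.} 15, 6586--6632.

\bibitem[Politis and Romano(1994)]{politis1994}
Politis, D.~N. and J.~P. Romano (1994). Large sample confidence regions based
on subsamples under minimal assumptions. \textit{Ann. Statist.} 22,
2031--2050.

\bibitem[Scheff\'e(1947)]{scheffe1947}
Scheff\'e, H. (1947). A useful convergence theorem for probability
distributions. \textit{Ann. Math. Statist.} 18, 434--438.

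\bibitem[Singh(1981)]{singh1981}
Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap.
\textit{Ann. Statist.} 9, 1187--1195.

\bibitem[Tewes et~al.(2019)]{tewes2019}
Tewes, J., D.~N. Politis, and D.~J. Nordman (2019). Convolved subsampling
estimation with applications to block bootstrap. \textit{Ann. Statist.} 47,
468--496.

\bibitem[Yu et~al.(2023)]{yu2023}
Yu, H., M.~S. Kaiser, and D.~J. Nordman (2023). A subsampling perspective for
extending the validity of state-of-the-art bootstraps in the frequency domain.
\textit{Biometrika}, doi:10.1093/biomet/asad006.

\end{thebibliography}

\end{document}
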